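\documentclass{autart}
\usepackage{amsmath, amsfonts, amssymb}

\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\probability}{\mathbb{P}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

\begin{frontmatter}

\title{Overfitting Continuous-time Nonlinear Autoregressions:\\ Worst-case Rates of the Prediction Error Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
system identification; prediction error method; lower bounds
\end{keyword}

\begin{abstract}
We ask whether the direct estimators of Kuang and Lin would be improved by passing to their benchmark, the output-error prediction error method (PEM).
For bounded, smooth, persistently exciting regressors, \(n\) samples with independent noise of bounded fourth moment, and a small sampling period \(h\), we prove that PEM has error \(O_p(n^{-1/2}+\sqrt{h/\log(1/h)})\).
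For scalar first-order equations with Gaussian noise, the error is also \(O_p((h/n)^{1/4})\).
We construct two time-varying systems, each with one output and one parameter, that attain these rates under Gaussian noise, where PEM is maximum likelihood.
On records of duration \(1/h\), PEM converges on them at the exact rates \(n^{-1/4}(\log n)^{-1/2}\) and \(n^{-3/8}\), while even the uncorrected direct estimator achieves \(n^{-1/2+\varepsilon}\).
For scalar first-order equations with Gaussian noise, one linear correction of PEM reaches the optimal rate \(n^{-1/2}\), even at a fixed small \(h\).
\end{abstract}

\end{frontmatter}

\section{Introduction}
There are two common ways to identify a differential equation from a noisy record of its solution.
A direct method differentiates the record and runs a linear regression.
An indirect method simulates the model and adjusts it until the simulation matches the record.
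The first is cheap.
The second is maximum likelihood when the noise is Gaussian, and is usually taken as the standard of accuracy.

Kuang and Lin \cite{KL} analyze direct methods for equations of order \(m\) that are linear in the parameter, in the joint limit of many samples \(n\) and a short sampling period \(h\).
Their regressor is persistently exciting and has three bounded state derivatives, and their solution has \(p>m\) bounded derivatives.
Their noise is independent, with known covariance and bounded fourth moments.
For a filter of \(h^{-\alpha}\) samples with \(2m/(2m+1)<\alpha<1\), they bound the parameter error by
\begin{equation}
  O_p\big(h^\beta+n^{-1/2}h^{\gamma-\alpha/2}+h^{j\gamma}\big),
  \qquad
  \beta=(p-m)(1-\alpha),\quad \gamma=\tfrac12\big((2m+1)\alpha-2m\big).
  \label{eq:KL}
\end{equation}
Here \(j=2\) for least squares (LS), and \(j=3\) for their bias-corrected (BC) and instrumental variables (IV) estimators.
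They regard the term \(h^\beta\) and the factor \(h^{-\alpha/2}\) as the cost of a plug-in method.
They also indicate the room for improvement: other things being equal, classical theory leads them to expect \(O_p(n^{-1/2})\) from the prediction error method (PEM).

We determine the worst-case rate of PEM in this joint limit, for bounded regressors that are smooth in state and time, and find that the comparison can go the other way.
PEM is guaranteed to reach \(n^{-1/2}\) only while the duration \(T=nh\) is \(O(\log(1/h))\).
Beyond that, its error can stall at \(\sqrt{h/\log(1/h)}\).
For a smooth solution, this is roughly the square root of the LS bias that \cite{KL} sets out to remove.
Scalar first-order equations with Gaussian noise do not stall, but on them PEM can lose a factor \(T^{1/4}\), and never more.

These losses occur at the global optimum in exact arithmetic.
They are therefore distinct from the problem of local minima, and from the difficulty of simulating a chaotic orbit that is noted in \cite{KL}.
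In both of our examples, the true output is a train of smooth pulses.

Table~\ref{table:rates} summarizes the rates.
The closest earlier result is due to McGoff and Nobel \cite{MN}, who show that least squares can be inconsistent over a family of dynamical systems with positive entropy.
Appendix~\ref{section:related} discusses this and other work.
We know of no earlier matching upper and lower rates for PEM in this limit.

\begin{table}
  \centering
  \begin{tabular}{lllll}
    Method & systems & error bound & at \(T=1/h\) & attained? \\\hline
    Corrected PEM (Thm.~\ref{thm:one-step}) & scalar, first order & \(n^{-1/2}\) & \(n^{-1/2}\) & Rem.~\ref{rem:optimal} \\
    PEM (Thm.~\ref{thm:scalar}) & scalar, first order & \(n^{-1/2}T^{1/4}\) & \(n^{-3/8}\) & Thm.~\ref{thm:first-order} \\
    PEM (Thm.~\ref{thm:general}) & any order and dimension & \(n^{-1/2}+\sqrt{h/\log(1/h)}\) & \(n^{-1/4}/\sqrt{\log n}\) & Thm.~\ref{thm:second-order} \\\hline
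    LS \cite{KL} & any order and dimension & \(h^{-\varepsilon}(n^{-1/2}+h)\) & \(n^{-1/2+\varepsilon}\) & \\
    BC, IV \cite{KL} & any order and dimension & \(h^{-\varepsilon}(n^{-1/2}+h^{3/2})\) & \(n^{-1/2+\varepsilon}\) &
  \end{tabular}
  \caption{\label{table:rates}%
  The first three rows hold under Assumptions~\ref{assum:regular} and \ref{assum:pe}, and the first two also assume Gaussian noise.
  The last two specialize \eqref{eq:KL} to a solution with bounded derivatives of every order, with the filter chosen according to \(\varepsilon>0\).}
\end{table}

\section{Notation}
We write \(L=\log(1/h)\), and \(|\cdot|\) for the Euclidean or Frobenius norm.
The notation \(X\asymp_p r\) means that \(X/r\) and \(r/X\) are both \(O_p(1)\).
Positive constants \(c\), \(C\), \(h_0\) may depend on \(m\), the dimensions, the constants in the assumptions, and the fixed ingredients of an example.
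They never depend on \(n\) or \(h\).

A \emph{window} is a left-open, right-closed interval \(J\subset(0,T]\) of length \(|J|\ge1\).
We identify a function of time with its samples \(y_i=y(ih)\), and put
\[
  \ip{y}{y'}_J=\sum_{ih\in J}y_i^\intercal y_i',
  \qquad
  \|y\|_J^2=\ip{y}{y}_J .
\]
The subscript is omitted if \(J=(0,T]\).

\section{Problem statement}
Let \(x(t)\in\mathbb{R}^{\mathsf d_x}\), with state \(\xi=(x,\dot x,\ldots,x^{(m-1)})\).
The model of \cite{KL} is
\begin{equation}
  x^{(m)}(t)=\phi(\xi(t),t)^\intercal\theta,
  \qquad \theta\in\mathbb{R}^{\mathsf d_\phi\times\mathsf d_x},
  \label{eq:model}
\end{equation}
where the regressor \(\phi\) is known.
The true solution, state and parameter are \(x_0\), \(\xi_0\) and \(\theta_0\).
We observe
\[
  z_i=x_0(ih)+\epsilon_i,\qquad i=1,\ldots,n,
\]
where the \(\epsilon_i\) are independent with \(\expect\epsilon_i=0\) and \(\expect|\epsilon_i|^4\le B\).
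By \emph{Gaussian noise} we mean \(\epsilon_i\sim\mathcal N(0,\sigma^2I)\) for a fixed but arbitrary \(\sigma>0\).
Throughout, \(T=nh\ge1\) and \(h\le h_0\), where \(h_0\) is a sufficiently small constant.

\begin{assum}[Regularity]
  \label{assum:regular}
  The regressor is \(C^2\) in \((\xi,t)\).
  It and its first and second derivatives are bounded by \(B\), and so is \(\xi_0\).
  Moreover \(\theta_0\in\Theta\) and \(\xi_0(0)\in\Xi\), for known compact sets \(\Xi\) and \(\Theta\subset\{|\theta|\le B\}\).
\end{assum}

\begin{assum}[Excitation]
  \label{assum:pe}
  For a constant \(\kappa>0\), the function \(g(t)=\phi(\xi_0(t),t)\) satisfies \(T^{-1}\int_0^Tgg^\intercal\,dt\succeq\kappa I\).
\end{assum}

Unlike \cite{KL}, we bound \(\phi\) itself and its time derivatives.
This makes \(g\) Lipschitz, so that as \(h\to0\), Assumption~\ref{assum:pe} agrees with the sampled excitation condition used there.

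\begin{defn}
  A \textbf{fit} is a pair \((x,\theta)\) that solves \eqref{eq:model} on \([0,T]\) with \(\theta\in\Theta\).
  It is \textbf{admissible} if \(\xi(0)\in\Xi\).
  The \textbf{PEM estimate} \((\hat x,\hat\theta)\) is any measurable minimizer of \(\|z-x\|^2\) over the admissible fits.
\end{defn}

If \(\Xi\) is a single point, the initial state is known.
Predictors with an observer gain or with restarts define other estimators, which our lower bounds do not cover.

\begin{prob}
  Find the worst-case order of \(|\hat\theta-\theta_0|\) as a function of \(n\) and \(h\), and compare it with \eqref{eq:KL}.
\end{prob}

\section{Solution idea}
We count how many independent features of the noise the model can imitate.

\subsection{The gain of a fit}
The deviations of a fit from the truth are
\[
  y=x-x_0,\qquad \by=\xi-\xi_0,\qquad \Delta=\theta-\theta_0 .
\]
Its \emph{gain} on a window is the amount by which it reduces the sum of squares:
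\[
  G_J(y)=\|z-x_0\|_J^2-\|z-x\|_J^2=2\ip{\epsilon}{y}_J-\|y\|_J^2 .
\]
PEM maximizes the gain, so \(G(\hat y)\ge0\).
A model with \(K\) effective degrees of freedom can gain about \(K\), while a parameter error \(\Delta\) costs at least a multiple of \(n|\Delta|^2\).
If the degrees of freedom are available only at wrong values of \(\theta\), then PEM will accept an error of order \(\sqrt{K/n}\) to obtain them.

\subsection{Counting degrees of freedom: two ways}
Over a time \(cL\), the solutions of \eqref{eq:model} form a nearly flat manifold of fixed dimension at the resolution of the data.
This gives \(K\lesssim1+T/L\).

For scalar first-order equations there is a second count, because solutions with the same parameter cannot cross.
Once \(O(\ell+\log n)\) digits of \(\theta\) are fixed, each stretch of length \(\ell\) has \(O(1)\) degrees of freedom.
Balancing \(\ell\) against \(T/\ell\) gives \(K\lesssim\sqrt T+\log n\).

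\subsection{Contributions}
\textbf{Both counts are upper bounds} (\S\ref{section:pem}).
They require no stability of the model.
In the scalar first-order Gaussian case, they make PEM accurate enough for one linear correction to reach \(n^{-1/2}\) (\S\ref{section:one-step}).

\textbf{Both counts are attained.}
In \S\ref{section:second-order}, a parameter error \(\Delta\) creates a horseshoe of size \(|\Delta|\), and the estimated initial state selects an orbit that follows the noise.
In \S\ref{section:first-order}, the initial state may be known and the system forgets it, but the output displays successive digits of \(\theta\).
Both examples use time-varying regressors, as \cite{KL} allows.
We prove no lower bound for autonomous systems.

\section{Statistical primitives}
The four lemmas of this section are proved in the Appendix.
The first is deterministic, and says that the output deviation controls the state and the parameter.

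\begin{lem}[Output controls state]
  \label{lem:control}
  Let \(g\) be bounded by \(B'\) and \(B'\)-Lipschitz on a window \(J\).
  Let \(y\in C^m\), \(\by=(y,\ldots,y^{(m-1)})\) and \(\Delta\) satisfy \(|y^{(m)}-g^\intercal\Delta|\le B'|\by|\) on \(J\).
  Then, for every \(\eta>0\) and all \(h\le h_\eta\),
  \begin{align}
    \sup_J|\by|^2 &\le C\big(h\|y\|_J^2+|\Delta|^2\big), \label{eq:state}\\
    \int_J|g^\intercal\Delta|^2\,dt &\le C_\eta h\|y\|_J^2+\eta|J|\,|\Delta|^2. \label{eq:excite}
  \end{align}
  The constants may depend on \(B'\), but not on \(J\).
\end{lem}

Every fit satisfies the hypothesis with the \(g\) of Assumption~\ref{assum:pe}, because \(y^{(m)}-g^\intercal\Delta=(\phi(\xi,t)-\phi(\xi_0,t))^\intercal\theta\).
Taking \(J=(0,T]\) and \(\eta=\kappa/2\), we obtain
\begin{equation}
  n|\Delta|^2\le C\|y\|^2\qquad\text{for every fit.}
  \label{eq:parameter}
\end{equation}

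The next two lemmas make the two counts precise.

\begin{lem}[Logarithmic windows]
  \label{lem:window}
  There is a constant \(\lambda>0\) with the following property.
  For each window with \(|J|\le\lambda L\), there is a random variable \(A_J\ge1\) with \(\expect A_J^4\le C\) such that every fit satisfies
  \[
    |\ip{\epsilon}{y}_J|\le A_J\big(\rho_J+h^{1/8}\rho_J^{3/2}\big),
    \qquad
    \rho_J^2:=\|y\|_J^2+|\Delta|^2/h .
  \]
\end{lem}

\begin{lem}[Scalar first-order equations]
  \label{lem:chain}
  Let \(m=\mathsf d_x=1\), and let the noise be Gaussian.
  For every window \(J\) and every deterministic \(a\in(0,n]\),
  \[
    0\le\expect\sup_{\mathrm{fits}}G_J(ay)\le C\big(\sqrt{|J|}+\log n\big).
  \]
\end{lem}

\begin{rem}
  \label{rem:parity}
  These three lemmas hold, with the same proofs, if all sums are restricted to odd \(i\) or to even \(i\).
  So do \eqref{eq:parameter} and the two theorems of \S\ref{section:pem}.
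\end{rem}

Both lower bounds come from the following criterion.

\begin{lem}[Overfitting]
  \label{lem:overfit}
  Consider a sequence of problems with \(\mathsf d_x=1\) and Gaussian noise.
  Let \(K\to\infty\) and \(r=\sqrt{K/n}\).
  Suppose that the following hold for some constants \(c_1,C_1\).
  \begin{enumerate}
    \item[(a)] There are at least \(c_1K\) disjoint windows \(D_k\), each containing at least \(c_1n/K\) samples.
      For each fixed \(a\in(0,1)\), eventually, every choice of signs \(\varsigma_k=\pm1\) is realized by an admissible fit with
      \[
        |y|\le C_1ar\ \text{ on }[0,T],
        \qquad
        \varsigma_k y\ge c_1ar\ \text{ on each }D_k .
      \]
    \item[(b)] For every deterministic sequence \(\eta\to0\), we have \(G(\hat y)\,\mathbf 1\{|\hat\Delta|\le\eta r\}=o_p(K)\).
  \end{enumerate}
  Then \(r/|\hat\Delta|=O_p(1)\).
\end{lem}

\section{The prediction error method (PEM)}
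\label{section:pem}

\begin{thm}[PEM rate]
  \label{thm:general}
  Under Assumptions~\ref{assum:regular} and \ref{assum:pe},
  \[
    \expect|\hat\theta-\theta_0|^2
    \le\frac Cn\expect\|\hat y\|^2
    \le C'\Big(\frac1n+\frac h{\log(1/h)}\Big).
  \]
\end{thm}
\begin{pf}
  The first inequality is \eqref{eq:parameter}.
  Divide \((0,T]\) into \(W=\lceil T/(\lambda L)\rceil\) equal intervals.
  For small \(h_0\), their length lies in \([1,\lambda L]\), so Lemma~\ref{lem:window} applies and \(W\le T\).
  By \eqref{eq:parameter},
  \[
    \sum_J\rho_J^2\le\|y\|^2+n|\Delta|^2\le C\|y\|^2 .
  \]
  Put \(A=\sum_JA_J^4\), so that \(A\ge W\) and \(\expect A\le CW\).
  By H\"older's inequality, simultaneously for all fits and all sets \(S\) of these windows,
  \begin{equation}
    \sum_{J\in S}|\ip{\epsilon}{y}_J|
    \le(|S|A)^{1/4}\Big(\sum_{J\in S}\rho_J^2\Big)^{1/2}
    +Ch^{1/8}A^{1/4}\|y\|^{3/2}.
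    \label{eq:holder}
  \end{equation}
  Take all the windows and use \(G(\hat y)\ge0\):
  \[
    \|\hat y\|^2\le2\ip{\epsilon}{\hat y}\le CA^{1/2}\|\hat y\|+CA^{1/4}\|\hat y\|^{3/2}.
  \]
  It follows that \(\|\hat y\|^2\le CA\), and hence \(\expect\|\hat y\|^2\le C(1+T/L)\).
\end{pf}

\begin{thm}[PEM rate, scalar first order]
  \label{thm:scalar}
  If in addition \(m=\mathsf d_x=1\) and the noise is Gaussian, then
  \[
    \expect|\hat\theta-\theta_0|^2
    \le\frac Cn\expect\|\hat y\|^2
    \le C'\frac{\sqrt T}n=C'\sqrt{\frac hn}.
  \]
\end{thm}
\begin{pf}
  We have \(G(\hat y/2)=\frac12G(\hat y)+\frac14\|\hat y\|^2\ge\frac14\|\hat y\|^2\).
  Lemma~\ref{lem:chain} therefore gives \(\expect\|\hat y\|^2\le C(\sqrt T+\log n)\).
  If \(\sqrt T\ge L\), then \(\log n=\log T+L\le3\sqrt T\), which proves the claim.
  If \(\sqrt T<L\), then \(1+T/L\le2\sqrt T\), and Theorem~\ref{thm:general} proves it.
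\end{pf}

\begin{rem}
  Theorem~\ref{thm:general} is the classical rate with \(n\) replaced by \(\min\{n,\,h^{-1}\log(1/h)\}\).
  It confirms the expectation of \cite{KL} for records of duration \(O(\log(1/h))\).
\end{rem}

\section{A one-step correction}
\label{section:one-step}
Let \(m=\mathsf d_x=1\).
We borrow the split into odd and even samples from the IV estimator of \cite{KL}.
Let \((\tilde x,\tilde\theta)\) be the PEM estimate from the odd samples.
Divide \((0,T]\) into \(\lfloor T\rfloor\) equal windows, and on each of them consider the linearized equation
\begin{equation}
  \dot\psi=\big(\partial_x\phi(\tilde x,t)^\intercal\tilde\theta\big)\psi+\phi(\tilde x,t)^\intercal\delta .
  \label{eq:linearized}
\end{equation}
Minimize \(\sum_{i\text{ even}}(z_i-\tilde x_i-\psi_i)^2\) over a common \(\delta\in\mathbb{R}^{\mathsf d_\phi}\) and a separate initial value of \(\psi\) on each window.
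This is a linear regression.
Take its solution of least norm, and define \(\hat\theta_{\mathrm{OS}}=\tilde\theta+\hat\delta\).

\begin{thm}[One-step rate]
  \label{thm:one-step}
  Under the hypotheses of Theorem~\ref{thm:scalar},
  \[
    \hat\theta_{\mathrm{OS}}=\theta_0+O_p(n^{-1/2})
  \]
  along every sequence with \(n\to\infty\), \(T\ge1\) and \(h\le h_0\).
\end{thm}
\begin{pf}
  Let \(\tilde y\) and \(\tilde\Delta\) be the deviations of the pilot fit.
  By \eqref{eq:state} and Theorem~\ref{thm:scalar}, both for the odd samples,
  \[
    \rho^2:=|\tilde\Delta|^2+\frac1T\sum_J\sup_J|\tilde y|^2=O_p\big(\sqrt{h/n}\big).
  \]
  The function \(\tilde g(t)=\phi(\tilde x(t),t)\) is bounded and Lipschitz, and \(T^{-1}\int|\tilde g-g|^2\le C\rho^2\).
  With probability tending to one, it thus satisfies Assumption~\ref{assum:pe} with \(\kappa/2\).
  Condition on odd samples for which this holds.

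  The even samples of \(\psi\) have the form \(U\zeta+V\delta\), where \(\zeta\) lists the initial values.
  The windows are shorter than \(2\), so \(V\) has bounded entries.
  Each column of \(U\) is supported on its own window, where its entries lie in \([c,C]\).
  Consequently the matrix \(V_\perp\), obtained by projecting the range of \(U\) out of \(V\), also has bounded entries.

  The vector \(V_\perp\delta\) consists of samples of a piecewise solution of \eqref{eq:linearized} with parameter \(\delta\).
  Apply \eqref{eq:excite} to that solution with \(\tilde g\) and \(\eta=\kappa/4\), and sum over the windows.
  This gives \(V_\perp^\intercal V_\perp\succeq cnI\).

  On each window, the solution of \eqref{eq:model} has bounded second derivatives with respect to its initial value and parameter.
  By Taylor expansion about the pilot, the even samples satisfy
  \[
    z-\tilde x=U\zeta_*-V\tilde\Delta+R+\epsilon,
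    \qquad
    \frac1n\sum_i|R_i|\le C\rho^2,
  \]
  for some \(\zeta_*\).
  Therefore
  \[
    \hat\theta_{\mathrm{OS}}-\theta_0=(V_\perp^\intercal V_\perp)^{-1}V_\perp^\intercal(R+\epsilon).
  \]
  The contribution of \(R\) is at most \(C\rho^2=O_p(n^{-1/2})\).
  The even noise is independent of the pilot, so its contribution has conditional second moment at most \(C/n\).
\end{pf}

\begin{rem}
  \label{rem:optimal}
  The rate \(n^{-1/2}\) cannot be improved uniformly, since \(\phi=\cos t\) gives an ordinary Gaussian linear regression.
  For this class, then, all dependence on \(h\) in \eqref{eq:KL} can be removed.
  This is a statistical statement only: the pilot requires a nonconvex minimization.
\end{rem}

\section{Example: a second-order system with a cubic regressor}
\label{section:second-order}
Fix a smooth \(b\ge0\) with support in \((0,1)\) and integral one.
Fix a smooth \(w\) with support in \((0,3)\) such that \(w(\tau)=\tau\) on \([1,2]\).
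Let \(Q(v,q)=v(v^2-q^2)\).
The system is
\begin{equation}
  \ddot x=\theta\,\phi(x,\dot x,t),
  \qquad
  \theta_0=1,\quad \xi_0(0)=0,\quad \Theta=[\tfrac12,\tfrac32],\quad \Xi=[-1,1]^2 .
  \label{eq:second-order}
\end{equation}
Time is divided into cycles.
Cycle \(k\) has an integer size \(\ell=\ell_k\ge10\), lasts \(7\ell+3\), and runs through the phases of Table~\ref{table:second-order}.

\begin{table}
  \centering
  \begin{tabular}{lrrl}
    Phase & steps & step length & \(\phi\) \\\hline
    probe & \(1\) & \(3\) & \(\ddot w(\tau)+b(\tau-1)\,Q(x-\tau\dot x,\ \dot x-1)\) \\
    amplify & \(\ell\) & \(1\) & \(b(\tau)\dot x\) \\
    damp & \(2\ell\) & \(1\) & \(-b(\tau)\dot x\) \\
    excite & \(\ell\) & \(3\) & \(\ddot w(\tau)\) \\
    rest & \(\ell\) & \(1\) & \(0\) \\\hline
  \end{tabular}
  \caption{\label{table:second-order}One cycle of the system in \S\ref{section:second-order}. The local time \(\tau\) restarts at each step.}
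\end{table}

The true solution equals \(w(\tau)\) in the probe and excitation steps, and zero elsewhere.
To make \(\phi\) bounded, we multiply its state-dependent terms by a fixed smooth cutoff of compact support, equal to one within distance \(1\) of the true orbit.
All derivatives of \(\phi\) and \(x_0\) are then bounded independently of the sizes \(\ell_k\).

\begin{thm}[PEM stalls]
  \label{thm:second-order}
  Let the noise be Gaussian, let \(h\to0\), and suppose that either
  \begin{enumerate}
    \item[(i)] \(\ell_k=10+\lceil6L\rceil\) and \(T/L\to\infty\), or
    \item[(ii)] \(\ell_k=10+\lceil(7/a_0)\log k\rceil\) and \(h^{-a_0}\le T\le h^{-a_1}\), for constants \(0<a_0\le a_1\).
  \end{enumerate}
  Then \eqref{eq:second-order} eventually satisfies Assumptions~\ref{assum:regular} and \ref{assum:pe} with fixed constants, and
  \[
    |\hat\theta-\theta_0|\asymp_p\sqrt{h/\log(1/h)} .
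  \]
\end{thm}

In case (i) the system and its true output are periodic.
In case (ii) the system and its true output do not depend on \(n\) or \(h\).
We first compute the effect of one cycle.

\begin{lem}[Cycle map]
  \label{lem:cycle}
  There is a \(\delta_0\in(0,1)\) such that the following holds for the equation without cutoff.
  Let a solution enter a cycle of size \(\ell\) in the state \((v,u)\), where \(|v|,|u|,|\Delta|\le\delta_0\), and put \(Q_0=Q(v,\Delta+u)\).
  Then there are \(\mu\in[\frac14,2]\) and \(\Lambda\ge e^{\theta\ell}/5\) such that, with \(\nu=u+\mu Q_0\), the exit state \((v',u')\) satisfies
  \begin{equation}
    |v'-v-\Lambda\nu|\le3|u|+6|Q_0|,
    \qquad
    u'=e^{-\theta\ell}\nu .
    \label{eq:cycle}
  \end{equation}
  At the end of the amplifying phase, \(\dot y=e^{\theta\ell}\nu\).
  Throughout the cycle,
  \begin{equation}
    |\by|\le C(|v|+|v'|+|u|+|\Delta|).
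    \label{eq:cycle-size}
  \end{equation}
\end{lem}
\begin{pf}
  Put \(\bar x=x-\theta x_0\), so that \(y=\bar x+\Delta x_0\).
  During the probe, \(\ddot{\bar x}=\theta b(\tau-1)Q(P,q)\), where \(P=x-\tau\dot x\) and \(q=\dot x-1\).
  At \(\tau=1\) we have \((P,q)=(v,\Delta+u)\).
  On \([1,2]\),
  \[
    \dot q=\theta bQ,\qquad \dot P=-\tau\theta bQ,\qquad
    \frac d{d\tau}Q=\theta b\,(\partial_2Q-\tau\partial_1Q)\,Q .
  \]
  Since \(Q\) is a homogeneous cubic, \((P,q)\) remains \(O(\delta_0)\) for small \(\delta_0\), and the factor in parentheses is \(O(\delta_0^2)\).
  Thus \(Q(P,q)\) stays equal to \(Q_0\) times a factor in \([\frac12,\frac43]\).
  It follows that \(|\dot{\bar x}|\le|u|+2|Q_0|\) during the probe, and that the probe ends with \(\dot{\bar x}=\nu\) for some \(\mu\in[\frac14,2]\).

  After the probe, \(\dot{\bar x}=\nu\Gamma(t)\).
  Here \(\Gamma>0\) rises from \(1\) to \(e^{\theta\ell}\), falls to \(e^{-\theta\ell}\), and then stays constant.
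  Let \(\Lambda\) be its integral over the remainder of the cycle.
  The last amplifying step alone gives \(\Lambda\ge e^{\theta(\ell-1)}\ge e^{\theta\ell}/5\).
  This proves \eqref{eq:cycle}.

  Finally, after the probe \(\bar x\) is monotone and \(|\dot{\bar x}|\le5\Lambda|\nu|\).
  Together with \eqref{eq:cycle} and \(|Q_0|\le|v|\), this gives \eqref{eq:cycle-size}.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:second-order}.}
  Let \(K\) be the number of complete cycles, and call cycle \(k\) \emph{late} if \(\ell_k\ge6L\).
  In both cases \(\ell_k\le CL\) for \(k\le K+1\), so \(K\ge cT/L\to\infty\).
  In case (i) every cycle is late.
  In case (ii) every cycle with \(k\ge h^{-6a_0/7}\) is late, which leaves out \(o(K)\) cycles.
  Hence
  \[
    K\asymp T/L,\qquad r=\sqrt{K/n}\asymp\sqrt{h/L}.
  \]
  The excitation phases fill a fixed fraction of the record, so Assumption~\ref{assum:pe} holds.
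  Theorem~\ref{thm:general} gives \(\|\hat y\|^2=O_p(K)\) and \(\hat\Delta=O_p(r)\).
  It remains to check the two conditions of Lemma~\ref{lem:overfit}.

  \textbf{Realizing signs.}
  Fix \(a\in(0,1)\), take \(\Delta=ar\), and omit the cutoff for now.
  Consider the two boxes
  \[
    \mathcal R_\pm=\{(v,u):\ \Delta/2\le\pm v\le2\Delta,\ |u|\le\Delta^3/100\}.
  \]
  On them \(Q_0=v(v^2-\Delta^2)+O(\Delta^5)\).
  Eventually, therefore, \(|Q_0|\le7\Delta^3\) and \(|\nu|\le15\Delta^3\).
  Since \(\theta\ell\ge10\), it follows that \(|u'|\le\Delta^3/100\).

  On the left side of either box, \(Q_0\le-\Delta^3/3\), so \(\nu\le-\Delta^3/20\).
  On the right side, \(Q_0\ge\Delta^3/3\), so \(\nu\ge\Delta^3/20\).
  By \eqref{eq:cycle}, a cycle moves the left side to the left and the right side to the right, each by at least
  \[
    (e^\ell/100-43)\Delta^3\ge e^\ell\Delta^3/200 .
  \]
  Call a path inside a box that joins its left and right sides a \emph{crossing}.
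  By continuity, the image of a crossing contains a crossing of the same box.
  In a late cycle, \(e^\ell\Delta^3\ge h^{-6}\Delta^3\to\infty\), so the image contains a crossing of each box.

  Start from the crossing \(\{(v,0):\Delta/2\le v\le2\Delta\}\subset\Xi\), and pass to nested subpaths for \(K+1\) cycles.
  We obtain an initial state whose orbit lies in \(\mathcal R_+\cup\mathcal R_-\) after every one of these cycles, and in a prescribed box after every late one.
  By \eqref{eq:cycle-size}, \(|\by|\le C\Delta\) on \([0,T]\).
  The cutoff is thus inactive, and this orbit is an admissible fit.

  Let the \(D_k\) be the rest phases of the complete late cycles.
  Each contains at least \(cL/h\ge c'n/K\) samples.
  On \(D_k\) we have \(y=v'+O(L\Delta^3)\), so \(y\) has the prescribed sign and \(|y|\ge\Delta/4\).
  This proves (a).

  \textbf{No gain near the truth.}
  Work on the event \(|\hat\Delta|\le\eta r\).
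  Call a complete cycle \emph{tame} if it is late and \(|\hat\by|\le\delta_0\) throughout it.
  By \eqref{eq:state}, a complete cycle in which \(|\hat\by|\) exceeds \(\delta_0\) contributes at least \(c/h\) to \(\|\hat y\|^2\).
  There are \(O_p(hK)\) such cycles, so all but \(o_p(K)\) cycles are tame.

  In a tame cycle the cutoff is inactive and Lemma~\ref{lem:cycle} applies.
  The bound on the velocity at the end of the amplifying phase gives \(|\nu|\le e^{-\ell/2}\le h^3\).
  If cycles \(k-1\) and \(k\) are tame, the state \((v,u)\) entering cycle \(k\) therefore satisfies
  \[
    |u|\le h^3,\qquad |Q_0|\le4|\nu-u|\le8h^3 .
  \]
  Since \(|Q(v,q)|\ge\frac34|v|^3\) whenever \(|v|\ge2|q|\), this forces \(|v|\le2|\hat\Delta|+3h\).
  If cycle \(k+1\) is tame as well, the same bound holds for \(v'\).
  In that case we call cycle \(k\) \emph{quiet}, and \eqref{eq:cycle-size} gives \(|\hat y|\le C(\eta r+h)\) on it.

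  Return to the \(W\asymp K\) windows in the proof of Theorem~\ref{thm:general}, for which \(A=O_p(K)\).
  Let \(S\) be the set of windows that meet a cycle which is not quiet, including the incomplete last cycle.
  Each cycle meets \(O(1)\) windows.
  Hence
  \[
    |S|=o_p(K),\qquad
    \sum_{J\in S}\rho_J^2=O_p(K),\qquad
    \sum_{J\notin S}\rho_J^2\le Cn(\eta^2r^2+h^2)=o(K).
  \]
  Applying \eqref{eq:holder} to \(S\) and to its complement gives \(\ip{\epsilon}{\hat y}=o_p(K)\) on our event.
  Since \(0\le G(\hat y)\le2\ip{\epsilon}{\hat y}\), this proves (b).
\end{pf*}

\begin{rem}[Fixed sampling period]
  Case (i) holds along every sequence with \(h\to0\) and \(T/L\to\infty\).
  Consequently, for each \(\varepsilon>0\) there are \(c,C,h_1>0\) such that
  \[
    \probability\big(|\hat\theta-\theta_0|\ge c\sqrt{h/L}\big)\ge1-\varepsilon
    \qquad\text{whenever }h\le h_1\text{ and }T\ge CL .
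  \]
  Otherwise, failures with \(c\to0\), \(h_1\to0\) and \(C\to\infty\) would form a sequence contradicting the theorem.
  At each sufficiently small fixed \(h\), maximum likelihood is thus inconsistent for the corresponding periodic system as \(n\to\infty\).
\end{rem}

\section{Example: a first-order system}
\label{section:first-order}
Fix an integer \(s\ge3\), and a smooth \(\chi\) with support in \([\frac13,2]\) that equals one on \([\frac12,\frac32]\).
Put
\[
  \omega_k=4^k,\qquad \ell_k=5sk,\qquad
  f_k(x)=e^{-\ell_kx}\chi(x)\,(x-1)\cos\big(\omega_k(x-1)\big).
\]
The derivatives of \(f_k\) of orders \(0\) through \(s\) are bounded by \(C4^{sk}e^{-5sk/3}\), which tends to zero.
Choose \(k_0\ge1\) so that \(\sup|f_k'|\le\frac1{10}\) for all \(k\ge k_0\).
The system is
\begin{equation}
  \dot x=\theta\,\phi(x,t),
  \qquad
  \theta_0=1,\quad x_0(0)=0,\quad \Theta=[\tfrac12,\tfrac32],\quad \{0\}\subset\Xi\subset[-1,1].
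  \label{eq:first-order}
\end{equation}
It runs through the cycles \(k=k_0,k_0+1,\ldots\) of Table~\ref{table:first-order}.
Every step has length one and uses \(\phi=b(\tau)F(x)\), with \(b\) as in \S\ref{section:second-order}.
Its effect is therefore to follow the vector field \(F\) for a time \(\theta\).
The fields \(\pm x\) are cut off smoothly outside \([-4,4]\).

\begin{table}
  \centering
  \begin{tabular}{lrl}
    Phase & steps & \(F(x)\) \\\hline
    damp & \(2\ell_k\) & \(-x\) \\
    probe & \(3\) & \(1\), then \(f_k(x)\), then \(-1\) \\
    amplify & \(\ell_k\) & \(x\) \\
    excite & \(2\ell_k\) & \(1\) and \(-1\) alternately \\
    rest & \(\ell_k\) & \(0\) \\\hline
  \end{tabular}
  \caption{\label{table:first-order}Cycle \(k\) of the system in \S\ref{section:first-order}.}
\end{table}

The regressor is smooth, with bounded derivatives of orders \(0\) through \(s\), and it does not depend on \(n\) or \(h\).
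Since \(f_k(1)=0\), the true solution moves only in the steps with \(F=\pm1\).
It takes values in \([0,1]\) and has bounded derivatives of every order.

\begin{thm}[PEM loses \(T^{1/4}\)]
  \label{thm:first-order}
  Let the noise be Gaussian, let \(h\le h_0\), and let \(T/L^2\to\infty\).
  Then \eqref{eq:first-order} eventually satisfies Assumptions~\ref{assum:regular} and \ref{assum:pe} with fixed constants, and
  \[
    |\hat\theta-\theta_0|\asymp_pn^{-1/2}T^{1/4}.
  \]
  This holds whether or not the initial state is known.
  At fixed \(h\), the rate is \(n^{-1/4}\).
\end{thm}
\begin{pf}
  Cycle \(k\) lasts \(30sk+3\), so the number of complete cycles is \(K\asymp\sqrt T\).
  Thus \(r=\sqrt{K/n}\asymp n^{-1/2}T^{1/4}\to0\) and \(\log n=o(K)\).
  The excitation phases fill a fixed fraction of the record, which gives Assumption~\ref{assum:pe}.
  The upper bound is Theorem~\ref{thm:scalar}.
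  For the lower bound we again use Lemma~\ref{lem:overfit}.

  \textbf{Cycle map.}
  Let a fit enter cycle \(k\) at \(v\), with \(|v|\le2\), and drop the index \(k\).
  Damping takes it to \(u=e^{-2\theta\ell}v\), and the first probe step takes it to \(\theta+u\).
  During the second probe step, \(\frac d{d\tau}f(x)=\theta bf'(x)f(x)\), so \(f(x)\) changes by a factor in \([e^{-0.15},e^{0.15}]\).
  That step therefore adds \(\mu f(\theta+u)\) for some \(\mu\in[\frac13,2]\).
  The cycle ends at
  \[
    v'=e^{\theta\ell}\big(u+\mu f(\theta+u)\big).
  \]
  Now \(e^{\theta\ell}f(\theta)=\Delta\cos(\omega\Delta)\), \(|f'|\le\frac1{10}\) and \(\ell\ge15\).
  Hence
  \begin{equation}
    |v'-\mu\Delta\cos(\omega\Delta)|\le2e^{-\theta\ell}|v|\le|v|/100 .
    \label{eq:digits}
  \end{equation}
  In particular \(|v'|\le2\).
  The function \(x-\theta x_0\) is monotone in every step, and its successive values are at most \(\max\{|v|,|v'|\}\) in absolute value.
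  So \(|x|<4\), and the cutoff is inactive.

  By induction, an admissible fit leaves its first \(j\) cycles at a point of size at most \(3|\Delta|+100^{-j}|x(0)|\).
  At all later times,
  \begin{equation}
    |y|\le4|\Delta|+100^{-j}|x(0)| .
    \label{eq:forget}
  \end{equation}

  \textbf{Realizing signs.}
  Let the \(D_k\) be the rest phases of the last \(\lfloor K/2\rfloor\) complete cycles.
  Each contains at least \(cK/h\ge c'n/K\) samples.
  Fix \(a\in(0,1)\) and signs \(\varsigma_k\).

  Every closed interval of length \(8\pi/(3\omega_k)\) contains a closed interval of length \(2\pi/(3\omega_k)=8\pi/(3\omega_{k+1})\) on which \(\varsigma_k\cos(\omega_k\Delta)\ge\frac12\).
  For the cycles in question \(\omega_k\ge4^{K/2}\), while \(\log(1/r)\le\log n=o(K)\).
  We can therefore start a nested sequence of such intervals inside \([ar,2ar]\), and obtain one \(\Delta\) that works for all of these cycles.

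  Take this \(\Delta\) and \(x(0)=0\).
  By \eqref{eq:forget}, \(|y|\le8ar\) everywhere.
  By \eqref{eq:digits}, \(\varsigma_ky\ge\Delta/6-3\Delta/100\ge ar/8\) on \(D_k\).
  This proves (a).

  \textbf{No gain near the truth.}
  Enlarging \(\eta\) only enlarges the event \(|\hat\Delta|\le\eta r\), so assume \(\eta\ge1/K\).
  Let \(J_1\) consist of the first \(\lceil\log n\rceil\) cycles, and let \(J_2\) be the rest of the record.
  Since \(|J_1|\le C\log^2n\), Lemma~\ref{lem:chain} gives
  \[
    G_{J_1}(\hat y)\le\sup_{\mathrm{fits}}G_{J_1}(y)=O_p(\log n)=o_p(K).
  \]
  On our event, \eqref{eq:forget} gives \(\|\hat y\|_{J_2}^2\le32\eta^2K+2/n\).
  Using Lemma~\ref{lem:chain} with \(a=1/\eta\le n\),
  \[
    G_{J_2}(\hat y)\le2\ip{\epsilon}{\hat y}_{J_2}
    \le\eta\sup_{\mathrm{fits}}G_{J_2}(y/\eta)+\eta^{-1}\|\hat y\|_{J_2}^2
    \le O_p(\eta K)+2K/n .
  \]
  The right side is \(o_p(K)\), which proves (b).
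\end{pf}

\begin{rem}[Intermediate durations]
  Suppose that \(T/L\to\infty\) but \(T=O(L^2)\), which forces \(h\to0\).
  Start the same system at cycle \(k_0+\lceil L\rceil\), and take \(\Xi=\{0\}\).
  Now \(\ell_k\asymp L\), \(K\asymp T/L\) and \(\omega_kr\to\infty\), so condition (a) follows as above.
  By \eqref{eq:forget}, \(\|\hat y\|^2\le16n|\hat\Delta|^2\), and condition (b) follows from \eqref{eq:holder}.

  For \(T=O(L)\), the regressor \(\cos t\) gives an error of order \(n^{-1/2}\).
  Combining the three regimes, the worst-case order of PEM over scalar first-order equations with Gaussian noise is
  \[
    n^{-1/2}\Big(1+\min\Big\{\sqrt T,\ \frac T{\log(1/h)}\Big\}\Big)^{1/2},
  \]
  provided \(B\) is large enough and \(\kappa\) small enough to admit these examples.
\end{rem}

\section{Comparison with direct methods}

\begin{cor}
  Fix \(\varepsilon>0\), let the noise be Gaussian, and let \(h\to0\) with \(n=h^{-2}\).
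  Consider the system of Theorem~\ref{thm:second-order}(ii) with \(a_0=1\), and the system of Theorem~\ref{thm:first-order}.
  On both, the LS, BC and IV estimators of \cite{KL}, with a suitable filter, have error \(O_p(n^{-1/2+\varepsilon})\).
  The errors of PEM are, respectively,
  \[
    |\hat\theta-\theta_0|\asymp_pn^{-1/4}(\log n)^{-1/2}
    \qquad\text{and}\qquad
    |\hat\theta-\theta_0|\asymp_pn^{-3/8}.
  \]
\end{cor}
\begin{pf}
  Both systems satisfy the hypotheses of \eqref{eq:KL} for every \(p\).
  As \(\alpha\to1\), we have \(2\gamma\to1\) and \(\gamma-\alpha/2\to0\).
  Choose \(\alpha\) close to \(1\), and then \(p\) so large that \(\beta\ge1\).
  The bound \eqref{eq:KL} becomes \(O_p(h^{1-2\varepsilon})\).
  The statements about PEM are the two theorems with \(T=1/h=\sqrt n\).
\end{pf}

\begin{rem}
  The examples can also be identified at rate \(n^{-1/2}\) without appeal to \eqref{eq:KL}.
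  During each excitation pulse, every solution equals \(\theta\) times a known non-affine waveform, plus an affine function of time.
  Regress these samples on the waveform, with a separate intercept and slope for each pulse.
  The estimate is linear in the data, is unbiased for every parameter and initial state, and has variance \(O(1/n)\).
  The loss of accuracy is thus entirely due to PEM.
\end{rem}

\section{Conclusion}
For bounded, smooth, persistently exciting regressors that may vary in time, the output-error PEM has worst-case error of order \(n^{-1/2}+\sqrt{h/\log(1/h)}\).
On long records it can be polynomially less accurate than the direct estimators of \cite{KL}, including the one with no bias correction.
For scalar first-order equations with Gaussian noise, the bounds of \cite{KL} can be improved all the way to \(n^{-1/2}\).
PEM alone can miss that rate by a factor \(T^{1/4}\), and one linear correction attains it.

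\appendix
\section{Related work}
\label{section:related}

\subsection{Asymptotics of PEM}
The classical theory \cite{Ljung78,Ljung99} assumes uniformly stable predictors.
Stamouli, Ziemann and Pappas \cite{SZP} prove a non-asymptotic mean squared error of order \(1/n\), assuming uniform bounds on the parameter derivatives of the predictor.
For differential equations on a fixed time interval, least squares attains \(n^{-1/2}\) under identifiability conditions \cite{XMW}.
Our examples contradict none of these results.
They show that regularity of the vector field and persistency of excitation cannot replace uniform control of the predictor.

Ribeiro et al.\ \cite{Ribeiro} show that the smoothness constants of the PEM objective may grow exponentially with the simulation length, and they use multiple shooting to ease the optimization.
Their constrained formulation has the same global minimizers as PEM, so it does not avoid our lower bounds.
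The proof of Theorem~\ref{thm:general} can be read as an analysis of multiple shooting with the continuity constraints removed.

\subsection{Overfitting by deterministic models}
Pisarenko and Sornette \cite{PS} point out that standard likelihood theory need not apply to chaotic maps, and they relate the difficulty to a growing number of nuisance parameters, as in \cite{NS}.

McGoff and Nobel \cite{MN} work with a fixed family of discrete-time models and stationary ergodic data.
They prove that least squares is consistent if the family has zero entropy.
They also show that it can be inconsistent for a family of positive entropy under sufficiently large Gaussian noise, even when the true system has zero entropy (Theorem~4.4 and Proposition~4.5 of the arXiv version).
The mechanism of \S\ref{section:second-order}, in which a chaotic competitor tracks the noise, is the one they identify.
Their results give no rates.
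We find the exact size of the effect as \(h\to0\), at any fixed noise level, and show in \S\ref{section:first-order} that a polynomial loss also occurs in a system that forgets its initial state.

For sufficiently rich nonparametric classes, suboptimality of least squares goes back to Birg\'e and Massart \cite{BM}.

\subsection{Direct methods and one-step corrections}
On a fixed interval, Dattner and Klaassen \cite{DK} obtain the rate \(n^{-1/2}\) with a direct estimator.
In the joint limit, a sequel to \cite{KL} gives finite-sample moment bounds for an IV estimator \cite{KL2}.
Its continuous-time bound contains a term \(h^{(p-1)/(2p+1)}\), which does not decrease with \(n\).

One-step estimation with sample splitting is standard in semiparametric statistics \cite[Chapter~25]{vdV}.
The new input in \S\ref{section:one-step} is Theorem~\ref{thm:scalar}, which supplies a pilot of the required accuracy \(n^{-1/4}\) on records of any length.

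\subsection{Proof techniques}
The use of \(G(\hat y)\ge0\), followed by chaining and peeling, is the standard analysis of least squares \cite{vdG}.
Freezing the parameter and restarting the solution, as in Lemma~\ref{lem:chain}, parallels Bowen's bound on entropy in terms of fibers \cite{Bowen}.
Reciprocal logarithms of the scale also appear in bounds on the small-scale entropy of smooth maps \cite{BLY}.
The crossing argument in \S\ref{section:second-order} is the usual one for a horseshoe \cite{Smale}.
The nested intervals in \S\ref{section:first-order} come from the classical fact that a sinusoid of unknown frequency has infinite VC dimension \cite{Vapnik}.

\section{Proof of Lemma~\ref{lem:control}}
Let \(I\subset J\) be an interval of length \(\tau\le1\), with \(h\le\tau/(8m)\).
Divide it into \(2m\) equal pieces.
Each piece contains at least \(\tau/(8mh)\) sample times of each parity.
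In every other piece, we can thus select a sample time at which \(|y|^2\le8mh\|y\|_I^2/\tau\).
These \(m\) nodes are \(\tau/(2m)\)-separated.

Subtract the Lagrange interpolant at the nodes, and apply Rolle's theorem to each coordinate.
For \(j<m\), this gives
\[
  \sup_I|y^{(j)}|\le C\tau^{-j-1/2}\sqrt h\,\|y\|_I+C\tau^{m-j}\sup_I|y^{(m)}| .
\]
By hypothesis, \(|y^{(m)}|\le B'(|\by|+|\Delta|)\).
If \(\tau\) is at most a small constant \(\tau_0\), the term in \(\by\) can be absorbed:
\begin{equation}
  \sup_I|\by|\le C\tau^{-m}\sqrt h\,\|y\|_I+C\tau|\Delta| .
  \label{eq:local}
\end{equation}
Taking \(\tau=\tau_0\) proves \eqref{eq:state}.

Next let \(I\) have length \(\tau\le\tau_0\), with \(h\le\tau^2/(8m)\).
Applying \eqref{eq:local} to its subintervals of length \(\tau^2\) gives
\[
  \sup_I|\by|\le C\tau^{-2m}\sqrt h\,\|y\|_I+C\tau^2|\Delta| .
\]
Integrate \(y^{(m)}-g^\intercal\Delta\) over \(I\), and use the Lipschitz bound on \(g\).
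For every \(t\in I\),
\[
  \tau|g(t)^\intercal\Delta|\le C\sup_I|\by|+C\tau^2|\Delta| .
\]
The last two displays imply
\[
  \int_I|g^\intercal\Delta|^2\,dt\le C\tau^{-4m-1}h\|y\|_I^2+C\tau^2|I|\,|\Delta|^2 .
\]
Choose \(\tau_\eta\le\tau_0\) with \(C\tau_\eta^2\le\eta\).
Summing over a partition of \(J\) into intervals with lengths in \([\tau_\eta/2,\tau_\eta]\) proves \eqref{eq:excite}.

\section{Proof of Lemma~\ref{lem:window}}
We use two standard facts.
First, inserting independent random signs into a sum of independent centered processes changes the \(L^4\) norm of its supremum by at most a factor \(2\) \cite[Lemma~2.3.6]{vdVW}.
Second, suppose that a separable process has sub-Gaussian increments in a semimetric with covering numbers \(N(t)\).
Then the supremum of its increments has \(L^4\) norm at most \(C\int_0^{\mathrm{diam}}\sqrt{\log(1+N(t))}\,dt\) (Dudley's bound, \cite[Corollary~2.2.5]{vdVW}).

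On \(J\), a fit is determined by \(\zeta=(\by(\inf J),\Delta)\).
Let \(\zeta\) range over the convex set \(\mathbb{R}^{m\mathsf d_x}\times\{|\Delta|\le2B\}\).
By the variational equations and Gronwall's inequality, the first and second derivatives of \(\zeta\mapsto y(t)\) are bounded by \(M=Ce^{C|J|}\) for \(t\in J\).

Write the \(N\le2|J|/h\) samples in \(J\) as \(y=U\zeta+R(\zeta)\), where \(U\) is the derivative at \(\zeta=0\).
Then \(R(0)=0\), and each \(R_i\) is \(2M\min\{t,1\}\)-Lipschitz on \(\{|\zeta|\le t\}\).
In particular,
\[
  \|R(\zeta)\|_J\le2\sqrt NM|\zeta|^{3/2}.
\]

After inserting random signs and conditioning on \(\epsilon\), the process \(\ip{\epsilon}{R(\zeta)}_J\) on \(\{|\zeta|\le t\}\) is sub-Gaussian for the semimetric \(2M\min\{t,1\}\|\epsilon\|_J|\zeta-\zeta'|\).
The dimension of \(\zeta\) is fixed, and \(\expect\|\epsilon\|_J^4\le BN^2\).
The two facts therefore give
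\[
  \Big(\expect\sup_{|\zeta|\le t}|\ip{\epsilon}{R(\zeta)}_J|^4\Big)^{1/4}\le C\sqrt NM\,t\min\{t,1\}.
\]
Divide by \((t/2)^{3/2}\) and sum over \(t=2^j\), \(j\in\mathbb{Z}\).
The sum converges, so there is a random variable \(A'\) with \(\expect A'^4\le C\) such that
\[
  |\ip{\epsilon}{R(\zeta)}_J|\le A'\sqrt NM|\zeta|^{3/2}\qquad\text{for all }\zeta .
\]

Let \(A''\) be the norm of the projection of the noise onto the range of \(U\).
This is a deterministic subspace of bounded dimension, so \(\expect A''^4\le C\).
Since \(\|U\zeta\|_J\le\|y\|_J+\|R(\zeta)\|_J\),
\[
  |\ip{\epsilon}{y}_J|\le A''\|y\|_J+(A'+2A'')\sqrt NM|\zeta|^{3/2}.
\]
For a fit, \eqref{eq:state} gives \(|\zeta|\le C\sqrt h\,\rho_J\).
Finally,
\[
  \sqrt NMh^{3/4}\le C|J|^{1/2}e^{C|J|}h^{1/4}\le Ch^{1/8}
\]
if \(|J|\le\lambda L\) and \(\lambda\) is small enough.
Take \(A_J=1+C(A'+A'')\).

\section{Proof of Lemma~\ref{lem:chain}}
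The supremum is nonnegative because the truth is a fit.

\textbf{Ordered families.}
Let \(\mathcal C\subset\mathbb{R}^N\) be totally ordered in the coordinatewise order, and put
\[
  H=\sup_{u\in\mathcal C}\big(2\ip{\epsilon}{u}-\tfrac12\|u\|^2\big)_+ .
\]
We claim that \(\expect e^{cH}\le C\), with constants that depend only on \(\sigma\).

If \(u_1\le\cdots\le u_q\), then the increments have nonnegative inner products, so
\[
  \|u_q-u_1\|^2\ge\sum_{j<q}\|u_{j+1}-u_j\|^2 .
\]
A \(t\)-separated subset of \(\mathcal C_R=\{u\in\mathcal C:\|u\|\le R\}\) thus has at most \(1+4R^2/t^2\) points.
By Dudley's bound, \(\expect\sup_{\mathcal C_R}\ip{\epsilon}{u}\le CR\).
This supremum is an \(R\)-Lipschitz function of \(\epsilon\).
By Gaussian concentration, it exceeds \(R^2/16\) with probability at most \(e^{-cR^2}\) once \(R\ge C\).

Suppose that \(u\in\mathcal C\) satisfies \(2\ip{\epsilon}{u}-\frac12\|u\|^2>t\).
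Let \(R\) be the least of the numbers \(2^j\sqrt t\), \(j\ge0\), with \(\|u\|\le R\).
Then \(\ip{\epsilon}{u}>R^2/16\).
Hence \(\probability(H>t)\le\sum_{j\ge0}e^{-c4^jt}\) for \(t\ge C\), which proves the claim.

\textbf{Freezing the parameter.}
Divide \(J\) into \(W=\lceil\sqrt{|J|}\rceil\) equal pieces, each of length at most \(\sqrt{|J|}\).
Let \(\mathcal N\) be a net of \(\Theta\) with mesh \(n^{-2}e^{-C\sqrt{|J|}}\).
It can be chosen with
\[
  \log|\mathcal N|\le C'\big(\sqrt{|J|}+\log n\big).
\]
Given a fit, replace \(\theta\) by the nearest \(\vartheta\in\mathcal N\), and restart the solution from the value of the fit at the beginning of each piece.
If the constant in the mesh is large enough, Gronwall's inequality shows that the new deviation \(\bar y\) satisfies \(|\bar y-y|\le n^{-2}\) on \(J\).
Thus \(\|a\bar y-ay\|_J\le n^{-1/2}\), and
\[
  G_J(ay)\le2\ip{\epsilon}{a\bar y}_J-\tfrac12\|a\bar y\|_J^2+2n^{-1/2}\|\epsilon\|+1 .
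\]

Fix \(\vartheta\) and a piece \(k\).
Solutions of a scalar first-order equation do not cross, so the possible vectors \(a\bar y\) on that piece form a totally ordered set.
Let \(H_{k,\vartheta}\) be the corresponding variable \(H\).
For each \(\vartheta\), these variables are independent over \(k\).
By Jensen's inequality,
\[
  \expect\max_{\vartheta\in\mathcal N}\sum_{k=1}^WH_{k,\vartheta}
  \le\frac1c\log\big(|\mathcal N|\,C^W\big)
  \le C''\big(\sqrt{|J|}+\log n\big).
\]
Since \(\expect\|\epsilon\|\le\sigma\sqrt n\), the lemma follows.

\section{Proof of Lemma~\ref{lem:overfit}}
Let \(S_k\) be the sum of the noise over \(D_k\), and let \(\varsigma_k\) be its sign.
For each sign pattern, fix in advance a fit as in (a).
Let \(y\) belong to the pattern that occurs.
Then \(\|y\|^2\le C_1^2a^2K\).

Let \(\Pi\) be the orthogonal projection onto the span of the indicators of the \(D_k\).
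The Gaussian vector \((I-\Pi)\epsilon\) is independent of the \(S_k\), and hence of \(y\).
So \(\ip{(I-\Pi)\epsilon}{y}=O_p(\sqrt K)\).
On the other hand,
\[
  \ip{\Pi\epsilon}{y}\ge c_1a\sum_kr|S_k| .
\]
The variables \(rS_k\) are independent centered Gaussians of variance at least \(c_1\sigma^2\), and there are at least \(c_1K\) of them.
By the law of large numbers, \(\ip{\Pi\epsilon}{y}\ge c_2aK\) with probability tending to one, where \(c_2>0\) does not depend on \(a\).
On that event,
\[
  G(\hat y)\ge G(y)\ge(2c_2a-C_1^2a^2)K-O_p(\sqrt K).
\]
Taking \(a=\min\{\frac12,c_2/C_1^2\}\), we find a \(c_0>0\) with \(\probability(G(\hat y)\ge c_0K)\to1\).

Together with (b), this shows that \(\probability(|\hat\Delta|\le\eta r)\to0\) for every sequence \(\eta\to0\).
That statement is equivalent to \(r/|\hat\Delta|=O_p(1)\).

\begin{thebibliography}{99}

\bibitem{BM}
L.~Birg\'e and P.~Massart.
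Rates of convergence for minimum contrast estimators.
\emph{Probability Theory and Related Fields}, 97:113--150, 1993.

\bibitem{Bowen}
R.~Bowen.
Entropy for group endomorphisms and homogeneous spaces.
\emph{Transactions of the American Mathematical Society}, 153:401--414, 1971.

\bibitem{BLY}
D.~Burguet, G.~Liao, and J.~Yang.
Asymptotic \(h\)-expansiveness rate of \(C^\infty\) maps.
\emph{Proceedings of the London Mathematical Society}, 111:381--419, 2015.

\bibitem{DK}
I.~Dattner and C.~A.~J. Klaassen.
Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters.
\emph{Electronic Journal of Statistics}, 9:1939--1973, 2015.

\bibitem{KL}
S.~Kuang and X.~Lin.
Debiasing continuous-time nonlinear autoregressions.
arXiv:2504.05525, 2025.

\bibitem{KL2}
S.~Kuang and X.~Lin.
Instrumental variables system identification with \(L^p\) consistency.
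arXiv:2511.09024, 2025.

\bibitem{Ljung78}
L.~Ljung.
Convergence analysis of parametric identification methods.
\emph{IEEE Transactions on Automatic Control}, 23:770--783, 1978.

\bibitem{Ljung99}
L.~Ljung.
\emph{System Identification: Theory for the User}.
Prentice Hall, second edition, 1999.

\bibitem{MN}
K.~McGoff and A.~B. Nobel.
Empirical risk minimization and complexity of dynamical models.
\emph{Annals of Statistics}, 48:2031--2054, 2020. arXiv:1611.06173.

\bibitem{NS}
J.~Neyman and E.~L. Scott.
Consistent estimates based on partially consistent observations.
\emph{Econometrica}, 16:1--32, 1948.

\bibitem{PS}
V.~F. Pisarenko and D.~Sornette.
Statistical methods of parameter estimation for deterministically chaotic time series.
\emph{Physical Review E}, 69:036122, 2004.

\bibitem{Ribeiro}
A.~H. Ribeiro, K.~Tiels, J.~Umenberger, T.~B. Sch\"on, and L.~A. Aguirre.
On the smoothness of nonlinear system identification.
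\emph{Automatica}, 121:109158, 2020.

\bibitem{Smale}
S.~Smale.
Differentiable dynamical systems.
\emph{Bulletin of the American Mathematical Society}, 73:747--817, 1967.

\bibitem{SZP}
C.~Stamouli, I.~Ziemann, and G.~J. Pappas.
Rate-optimal non-asymptotics for the quadratic prediction error method.
arXiv:2404.07937, 2024.

\bibitem{vdG}
S.~van de Geer.
\emph{Empirical Processes in M-Estimation}.
Cambridge University Press, 2000.

\bibitem{vdV}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem{vdVW}
A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}.
Springer, 1996.

\bibitem{Vapnik}
V.~N. Vapnik.
\emph{The Nature of Statistical Learning Theory}.
Springer, 1995.

\bibitem{XMW}
H.~Xue, H.~Miao, and H.~Wu.
Sieve estimation of constant and time-varying coefficients in nonlinear ordinary differential equation models by considering both numerical error and measurement error.
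\emph{Annals of Statistics}, 38:2351--2387, 2010.

\end{thebibliography}

\end{document}
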